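\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{thm-restate}

\newcommand{\NW}{\mathcal{NW}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{Nash Welfare in Aversion to Enemies Games When Cliques Are Easy to Find}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In an aversion to enemies game (AEG), the individually rational coalitions are the cliques of mutual friends, and one agent left alone brings the Nash welfare down to zero. The known approximation ratios are $n-1$ for $n$ agents and $s-1$ for coalitions of size at most $s$. Finding large cliques is one evident obstacle to doing better. We ask whether the need to find company for everybody is a second one, and show that it is not. For every fixed $\varepsilon>0$, an $\alpha$-approximation for maximum clique on the induced subgraphs of the mutual-friendship graph yields an $(e+\varepsilon)\alpha$-approximation of Nash welfare in polynomial time. This gives the ratio $e+\varepsilon$ on perfect graphs and a sublinear ratio for all AEGs. For every fixed size bound $s\ge3$, we obtain the ratio $e^{1-1/s}$. The constant $e$ is optimal: for every $\varepsilon>0$, it is NP-hard to achieve $e-\varepsilon$ even if the number of friends per agent is bounded by a constant depending on $\varepsilon$. For egalitarian welfare, in contrast, no constant ratio is achievable for all such bounds unless $\mathrm{P}=\mathrm{NP}$.
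\end{abstract}

\section{Introduction}

Hedonic games describe how a society splits into groups when every agent cares only about who is in her own group \cite{DG80}. In additively separable hedonic games (ASHGs), an agent evaluates a group by adding up her valuations of its other members \cite{BJ02}. Aversion to enemies games (AEGs) are the subclass in which one enemy outweighs any number of friends \cite{DBHS06}. An acceptable coalition is then a clique of mutual friends, and larger cliques are better.

Pagano and Schlenga \cite{PS26} recently proposed to evaluate partitions in ASHGs by their Nash welfare, the geometric mean of the utilities. For AEGs, they cover the agents by pairs and triangles. This gives an $(n-1)$-approximation, and an $(s-1)$-approximation if coalitions may have at most $s$ members. They name the hardness of the maximum clique problem as the reason not to expect much more in general.

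We ask what remains of the difficulty once this reason is taken away: \emph{how well can Nash welfare be approximated if large cliques can be found?} There are three reasons to ask.
\begin{enumerate}
\item Cliques are often easy to find. This is the case if teams have bounded size, if agents have few friends, or if the friendship graph is perfect, for instance because it records overlapping time intervals.
\item Nash welfare has a potential source of hardness of its own. A coalition may only form if all remaining agents can still find company. This is a global matching constraint, and it can lower the attainable welfare by a polynomial factor.
\item On unrestricted AEGs, utilitarian and egalitarian welfare are both hard to approximate within $n^{1-\varepsilon}$ \cite{FKV22,EFV25}. The hardness of clique problems thus hides any computational differences between the welfare notions.
\end{enumerate}

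\subsection{Related Work}

Dimitrov et al.\ \cite{DBHS06} introduced AEGs and obtained core stable partitions by repeatedly removing a maximum clique. Dessmark et al.\ \cite{DJLLP07} showed that this greedy rule is a $2$-approximation for the number of edges inside the cliques, that is, for utilitarian welfare. The $n^{1-\varepsilon}$ lower bounds above are due to Flammini et al.\ \cite{FKV22} and Elkind et al.\ \cite{EFV25}. Besides their algorithms, Pagano and Schlenga \cite{PS26} proved that Nash welfare is NP-hard to maximize in AEGs and to approximate within a factor below $1.0000759$ in general ASHGs. They left hardness of approximation for AEGs open. Ma et al.\ \cite{MHCLZ} gave a $2$-approximation of Nash welfare in a different model, simple symmetric fractional hedonic games.

The closest results concern minimum entropy set cover, introduced by Halperin and Karp \cite{HK05}. This problem amounts to maximizing the geometric mean, over all elements, of the size of the part containing the element. Cardinal et al.\ \cite{CFJ08} proved that the greedy rule achieves the factor $e$ for this objective, and drew consequences for graph coloring. Building on Feige \cite{Fei98} and Feige et al.\ \cite{FLT04}, they also showed that $e$ is optimal for set systems. Our constant has the same origin. Their algorithmic guarantee does not transfer, because a singleton contributes a factor of $1$ to their objective and a factor of $0$ to ours. Our lower bound starts from Feige's set system and adds a step that turns it into a graph without unintended large cliques.

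We also borrow from algorithms for set cover with sets of bounded size. Duh and F\"urer \cite{DF97} select sets subject to not increasing the number of singletons needed later. Athanassopoulos et al.\ \cite{ACK09} replace the greedy choice for each size by the local search of Hurkens and Schrijver \cite{HS89}, and F\"urer and Yu \cite{FY11} combine the two ideas. Our algorithm for small coalitions follows this design. We prove the exchange properties that we need from scratch.

\subsection{Our Contribution}

Section~\ref{sec:repair} describes an augmenting-path procedure that removes singletons from a partition with little damage to its large coalitions. In Section~\ref{sec:bounded}, we use it to obtain the ratio $e^{1-1/s}$ for every fixed size bound $s\ge3$. This is smaller than $s-1$ for all such $s$ and never reaches $e$.

Section~\ref{sec:oracle} contains our main result. Given an $\alpha$-approximate clique oracle, Nash welfare can be approximated within $(e+\varepsilon)\alpha$, with or without a size bound. The oracle is unweighted and knows nothing about which agents are needed as partners elsewhere. We deduce the ratio $e+\varepsilon$ for perfect graphs and $\mathcal O(n(\log\log n)^2/\log^3n)$ for all AEGs.

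In Section~\ref{sec:hard}, we show that the ratio $e-\varepsilon$ is NP-hard to achieve on graphs of sufficiently large constant degree, where an exact oracle is available. The same instances rule out a universal constant for egalitarian welfare. Nash welfare thus guarantees company to everybody whenever this is possible, as egalitarian welfare does, and yet it admits a constant ratio with an exact oracle, as utilitarian welfare does. The proofs are collected in the appendix.

\section{Preliminaries}

An \emph{AEG} consists of a set $N$ of $n$ agents and valuations $v_i(j)\in\{-n,1\}$ for all distinct $i,j\in N$. It is \emph{symmetric} if $v_i(j)=v_j(i)$ throughout. For a partition $\pi$ of $N$ into coalitions, $\pi(i)$ is the coalition of agent $i$, and her utility is $u_i(\pi)=\sum_{j\in\pi(i)\setminus\{i\}}v_i(j)$. The \emph{mutual-friendship graph} $G$ joins $i$ and $j$ if $v_i(j)=v_j(i)=1$, in which case we call them friends.

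A partition is \emph{individually rational} if no utility is negative. This happens exactly when it is a \emph{clique partition} of $G$ \cite[Lemma~1]{PS26}, and then $u_i(\pi)=|\pi(i)|-1$. We consider only such partitions.

\begin{definition}
The \emph{Nash welfare} of a clique partition $\pi$ is $\NW(\pi)=\big(\prod_{i\in N}u_i(\pi)\big)^{1/n}$. Its \emph{egalitarian welfare} is $\min_{i\in N}u_i(\pi)$.
\end{definition}

Coalitions may be restricted to at most $s\ge3$ members. The unrestricted problem is the case $s\ge n$. We write $\pi^*$ for a feasible partition of maximum Nash welfare. A feasible partition $\pi$ is a \emph{$\rho$-approximation} if $\rho\cdot\NW(\pi)\ge\NW(\pi^*)$.

A clique partition without singletons is \emph{positive}. For $R\subseteq N$, the \emph{deficiency} $\df(R)$ is the least number of singletons in a clique partition of $G[R]$. We call $R$ \emph{coverable} if $\df(R)=0$, which includes $R=\emptyset$. A \emph{packing} of $R$ is a family of disjoint cliques of size $2$ or $3$ in $R$. It is a \emph{factor} if it covers $R$. Every clique with at least two members splits into pairs and triangles, so a packing that covers as many agents as possible misses exactly $\df(R)$ of them. Such a \emph{maximum packing} can be computed in polynomial time \cite{CHP82,HK84}.

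If $N$ is not coverable, every clique partition has Nash welfare $0$ and is optimal. Our algorithms therefore assume that $N$ is coverable, so that $\pi^*$ is positive.

We will compare partitions one utility level at a time. For integers $t\ge2$ and reals $x\ge0$, let
\[
w_t=\ln\frac{t}{t-1}\qquad\text{and}\qquad \Phi(x)=\sum_{C\in\pi^*}(|C|-x)_+,
\]
where $y_+=\max\{y,0\}$. The function $\Phi$ is nonincreasing and at most $n$. Since $\ln u=\sum_{t=2}^uw_t$, every positive partition $\pi$ satisfies
\begin{equation}\label{eq:levels}
n\ln\NW(\pi)=\sum_{t\ge2}w_t\cdot\big|\{i\in N:|\pi(i)|>t\}\big|.
\end{equation}

\section{Repairing Singletons}\label{sec:repair}

Whether a large clique should become a coalition depends on the agents outside it.

\begin{example}
Let $K$ be a clique of even size $k\ge4$. Give each member one private friend outside $K$, and pair up these outer agents by $k/2$ further edges. Forming $K$ and the outer pairs yields Nash welfare $\sqrt{k-1}$. Matching every member of $K$ to her private friend yields a factor with Nash welfare $1$, in which nobody can move without abandoning a partner. If the outer edges are deleted, this factor is the only positive partition, and forming $K$ yields Nash welfare $0$.
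\end{example}

We therefore let an agent abandon her partner, and then look for a new partner for the abandoned agent. Let $\tau$ be a clique partition of $R\subseteq N$ and let $\sigma$ be a packing of $R$. To \emph{repair $\tau$ along $\sigma$}, we repeatedly pick an agent who is alone and covered by $\sigma$, and run a \emph{chain} starting at her. We stop when no such agent is left. A step of a chain at an agent $v$ who is alone, with $v\in S\in\sigma$, goes as follows.
\begin{enumerate}
\item[(a)] If some current coalition $D\ne\{v\}$ is contained in $S$, then $v$ joins $D$. The chain ends by \emph{merging into} $D$.
\item[(b)] Otherwise, choose $z\in S\setminus\{v\}$. Her coalition $D$ is not contained in $S$, so $|D|\ge2$. Agent $z$ leaves $D$ and forms the pair $\{v,z\}$. If $|D|\ge3$, the chain ends by \emph{taking from} $D$. If $D=\{z,v'\}$, the chain continues at $v'$ if she is covered by $\sigma$, and ends otherwise.
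\end{enumerate}
A coalition is \emph{settled} if it has at least two members and is contained in a member of $\sigma$.

\begin{restatable}{lemma}{lemrepair}\label{lem:repair}
The repair maintains a clique partition and stops after at most $|R|$ steps. It has the following properties.
\begin{enumerate}
\item[(i)] Coalitions enlarged in (a) and pairs formed in (b) are settled. A settled coalition never loses a member.
\item[(ii)] A coalition with at least three members changes only when a chain takes from it. A coalition with no member covered by $\sigma$ does not change.
\item[(iii)] No chain increases the number of singletons. A chain that ends by taking decreases it by one.
\item[(iv)] In the end, no agent covered by $\sigma$ is alone. If $\sigma$ is a factor, the chains start at distinct singletons of the initial partition.
\end{enumerate}
\end{restatable}

Each singleton thus costs the large coalitions at most one member. As a consequence, early decisions cannot do much harm as long as they leave a coverable set behind.

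\begin{definition}
A family $\cA$ of disjoint cliques in $R$, each with at least two members, is \emph{removable from $R$} if $R\setminus\bigcup\cA$ is coverable. A clique $K$ is removable if $\{K\}$ is.
\end{definition}

Every member of a removable family is itself removable.

\begin{restatable}{lemma}{lemsupply}\label{lem:supply}
Let $R$ be coverable and let $2\le t<s$ be an integer. Suppose that no clique $K$ with $t+1<|K|\le s$ is removable from $R$. Then some family of at least $\Phi(t)-|N\setminus R|$ cliques of size $t+1$ is removable from $R$.
\end{restatable}

\section{Coalitions of Bounded Size}\label{sec:bounded}

Lemma~\ref{lem:supply} suggests forming a largest removable clique again and again. The guarantee that it gives for this rule is $\max_{2\le c\le s}(c-1)/((c-1)!)^{1/c}$, which slightly exceeds $e$ when $s$ is large. To get below $e$, we choose the cliques of each size by local search.

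A removable family $\cA$ of cliques of size $t$ is \emph{locally optimal} if there is no such family $\cA'$ with $|\cA'|=|\cA|+1$ and $|\cA\setminus\cA'|\le1$. If $R$ is coverable, we can find one in time $n^{\mathcal O(t)}$: start with the empty family, and test each candidate improvement by computing a maximum packing. The next lemma shows that the familiar guarantee of two-for-one swaps in set packing survives the requirement of removability.

\begin{restatable}{lemma}{lemlocal}\label{lem:local}
Let $t\ge4$, and let $\cA$ and $\cB$ be families of cliques of size $t$ that are removable from $R$. If $\cA$ is locally optimal, then $|\cB|\le\frac{t+1}{2}|\cA|$.
\end{restatable}

Algorithm~\ref{alg:small} has a parameter $T$ because it will also serve as a subroutine. For a fixed size bound, we run it with $R=N$ and $T=s$.

\begin{algorithm}[H]
\caption{Removable cliques by decreasing size}\label{alg:small}
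\begin{algorithmic}[1]
\Require A coverable set $R\subseteq N$ and an integer $T$ with $3\le T\le s$
\Ensure A positive partition of $R$
\For{$t=\min\{s,T+2\}$ \textbf{down to} $3$} \Comment{round $t$}
\State $\cA\gets$ a locally optimal family of cliques of size $t$ removable from $R$
\State output the members of $\cA$ as coalitions and set $R\gets R\setminus\bigcup\cA$
\EndFor
\State output a factor of $R$
\end{algorithmic}
\end{algorithm}

For $3\le t\le T$, let $R_t$ be the set $R$ at the start of round $t$, and let $R_2$ be the set after the last round. Put $X_t=|N\setminus R_t|$.

\begin{restatable}{lemma}{lemsmall}\label{lem:small}
For every input of Algorithm~\ref{alg:small},
\[
\sum_{t=2}^Tw_tX_t+\sum_{t>T}w_t\Phi(t)\ \ge\ n\big(\ln\NW(\pi^*)-1\big)+|\pi^*|-\frac nT.
\]
If $T=s$, the inequality holds without the term $-n/T$.
\end{restatable}

\begin{restatable}{theorem}{thmbounded}\label{thm:bounded}
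For AEGs with coalitions of size at most $s$, where $s\ge3$, an $e^{1-1/s}$-approximation of Nash welfare can be computed in time $n^{\mathcal O(s)}$.
\end{restatable}

In particular, the unrestricted problem has a polynomial-time $e$-approximation whenever the degree or the clique number of $G$ is bounded by a constant.

\section{Games with a Clique Oracle}\label{sec:oracle}

An \emph{$\alpha$-approximate clique oracle}, for $\alpha\ge1$, receives a nonempty set $R\subseteq N$. It returns a clique of $G[R]$ whose size is at least $1/\alpha$ times the maximum. The ratio $\alpha$ may depend on $n$.

Such an oracle cannot be plugged into Algorithm~\ref{alg:small}, because the clique it returns need not contain any removable clique. Algorithm~\ref{alg:oracle} therefore ignores removability at first and collects large cliques greedily. It then repairs the resulting partition along a sequence of packings, which expose the greedy cliques in the reverse of the order in which they were found. Small coalitions are formed last.

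\begin{algorithm}[H]
\caption{Greedy cliques with repair in reverse order}\label{alg:oracle}
\begin{algorithmic}[1]
\Require An AEG with $N$ coverable, a clique oracle, and an integer $T$ with $3\le T<s$
\Ensure A positive partition of $N$ into coalitions of size at most $s$
\Statex \textbf{Phase 1: Collect large cliques}
\State $m\gets0$; $U_0\gets\emptyset$
\While{$U_m\ne N$ and the oracle returns for $N\setminus U_m$ a clique $K$ with $|K|>T$}
\State $m\gets m+1$
\State $K_m\gets$ any $\min\{|K|,s\}$ members of $K$; $U_m\gets U_{m-1}\cup K_m$
\EndWhile
\Statex \textbf{Phase 2: Repair}
\State $\tau\gets\{K_1,\dots,K_m\}\cup\{\{i\}:i\in N\setminus U_m\}$
\For{$j=m$ \textbf{down to} $0$}
\State repair $\tau$ along a maximum packing of $N\setminus U_j$
\EndFor
\State output the coalitions of $\tau$ with more than $T$ members
\Statex \textbf{Phase 3: Form small coalitions}
\State run Algorithm~\ref{alg:small} with parameter $T$ on the remaining agents
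\end{algorithmic}
\end{algorithm}

The last repair uses a factor of $N$. Hence $\tau$ ends up positive, and the input to Phase~3 is coverable.

To measure the damage done in Phase~2, follow the coalition $K_j$ for as long as it has at least three members. Let $d_j$ be the number of chains that take from it during this time, and let $k_j=|K_j|-d_j\ge2$. By Lemma~\ref{lem:repair}(ii), if $k_j\ge3$, then $k_j$ members of $K_j$ form a coalition at the end of the phase. The reverse order lets us bound the damage at all utility levels simultaneously.

\begin{restatable}{lemma}{lemlarge}\label{lem:large}
It holds that $\sum_{j=1}^md_j\le|\pi^*|$. With an $\alpha$-approximate oracle, moreover,
\[
\sum_{j:\,|K_j|>t}k_j\ \ge\ \Phi(\alpha t)\qquad\text{for every integer }t\ge T.
\]
\end{restatable}

The second statement says that enough agents stay in cliques that were large when they were found. These cliques may have shrunk considerably, but each departure lowers the sum of the logarithmic utilities of those who stay by only about $1$. By the first statement, the surplus $|\pi^*|$ in Lemma~\ref{lem:small} pays for this.

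\begin{restatable}{theorem}{thmoracle}\label{thm:oracle}
Let $0<\varepsilon\le1$. Given an AEG and an $\alpha$-approximate clique oracle, an $(e+\varepsilon)\alpha$-approximation of Nash welfare can be computed with at most $n$ oracle calls and $n^{\mathcal O(1/\varepsilon)}$ additional time. This also holds if a size bound $s\ge3$ is part of the input.
\end{restatable}

Maximum cliques of perfect graphs can be found in polynomial time \cite{GLS81}. In arbitrary graphs, they can be approximated within $\mathcal O(n(\log\log n)^2/\log^3n)$ \cite{Fei04}. This gives the following consequences.

\begin{corollary}\label{cor:classes}
In AEGs, Nash welfare can be approximated in polynomial time
\begin{enumerate}
\item within $e+\varepsilon$, for every fixed $\varepsilon>0$, if $G$ is perfect, and more generally on every graph class that is closed under induced subgraphs and has a polynomial-time maximum clique algorithm;
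\item within $\mathcal O(n(\log\log n)^2/\log^3n)$ without any assumption on $G$.
\end{enumerate}
\end{corollary}

\section{Hardness of Approximation}\label{sec:hard}

We now show that the factor $e$ cannot be avoided even when all cliques can be listed. In the hard instances, either large cliques partition the agents, or they cover the agents no faster than random sets would.

\begin{restatable}{lemma}{lemgap}\label{lem:gap}
For every $\eta\in(0,\frac12)$ there is a constant $\Delta$ such that the following two cases are NP-hard to distinguish, given an $n$-vertex graph $G$ of maximum degree at most $\Delta$ and an integer $L\ge1/\eta$.
\begin{description}
\item[Yes:] $G$ has a partition into cliques of size $L$.
\item[No:] No clique has more than $L$ vertices. For every $j$, any $j$ disjoint cliques with more than $\eta L$ vertices each cover at most $(1-e^{-jL/n}+\eta)n$ vertices.
\end{description}
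\end{restatable}

\begin{restatable}{theorem}{thmhard}\label{thm:hard}
For all $\varepsilon\in(0,1)$ and $\rho\ge1$, there is a constant $\Delta$ with the following property. In symmetric AEGs where every agent has at most $\Delta$ friends, it is NP-hard to approximate Nash welfare within $e-\varepsilon$, and NP-hard to approximate egalitarian welfare within $\rho$.
\end{restatable}

On these instances, maximum cliques can be found in polynomial time, and a size bound $s>\Delta$ has no effect. Unless $\mathrm P=\mathrm{NP}$, the constant $e$ in Theorem~\ref{thm:oracle} can therefore not be lowered, and the best polynomial-time ratio for a fixed size bound $s$ tends to $e$ as $s$ grows.

For completeness, we record that the second part of Corollary~\ref{cor:classes} cannot be improved by a polynomial factor. This is a routine consequence of the hardness of coloring \cite{Zuc07}, in line with the bounds for the other welfare notions \cite{FKV22,EFV25}.

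\begin{restatable}{proposition}{propgeneral}\label{prop:general}
Let $0<\varepsilon<1$. Unless $\mathrm P=\mathrm{NP}$, Nash welfare in symmetric AEGs has no polynomial-time $n^{1-\varepsilon}$-approximation.
\end{restatable}

\section{Conclusion}

We have separated two difficulties in maximizing Nash welfare in AEGs: finding large groups of mutual friends, and leaving nobody alone. With an exact oracle for the first, the approximation threshold is $e$. This is the same constant as for minimum entropy set cover, where singletons do no harm. In this sense, leaving nobody alone costs nothing in the approximation ratio.

Our lower bound uses graphs of large constant degree, and it does not show that $e$ is optimal for perfect graphs. The best ratio for small size bounds such as $s=3$ also remains open. Finally, our analysis uses that an agent's utility depends only on the size of her clique. It would be interesting to know what a weighted clique oracle achieves when friendships differ in strength.

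\clearpage
\appendix
\section*{Appendix}

The proofs appear in the order of their statements.

\subsection*{Proofs for Section~\ref{sec:repair}}

\lemrepair*
\begin{proof}
After a step, every coalition is a subset of a previous coalition or of $S$, and hence a clique.

(i) The coalition of $v$ after a step lies in $S$ and has at least two members, so it is settled. The only coalition with at least two members that can lose one is $D$ in (b). It meets $S$ without being contained in $S$. As the members of $\sigma$ are disjoint, $D$ is not settled. Every step therefore places an agent who was alone in a settled coalition for good, which bounds the number of steps by $|R|$.

(ii) In (a), we have $D\subseteq S\setminus\{v\}$ and so $|D|\le2$. In both cases, every coalition that changes meets $S$.

(iii) A step removes the singleton $\{v\}$. It creates a singleton only in (b) with $|D|=2$, and then exactly one. In a chain that ends by taking, all steps but the last leave the number of singletons unchanged, and the last lowers it by one.

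(iv) The first claim is the stopping rule. If $\sigma$ is a factor, a chain continues at every singleton it creates, so it leaves no new singleton behind. By (i), its starting agent is never alone again. \qed
\end{proof}

\lemsupply*
\begin{proof}
For a partition $\tau$, write $\varphi(\tau)=\sum_{D\in\tau}(|D|-t)_+$. Let $\tau$ consist of the nonempty sets $C\cap R$ with $C\in\pi^*$, and let $\ell$ be its number of singletons. For every $C\in\pi^*$,
\[
(|C\cap R|-t)_+-\mathbf 1\big[|C\cap R|=1\big]\ \ge\ (|C|-t)_+-|C\setminus R|.
\]
This is clear if $|C\cap R|\ne1$. Otherwise, the left side is $-1$, and the right side is at most $(|C|-2)-(|C|-1)$ because $|C|\ge2$ and $t\ge2$. Summing over $C$ gives $\varphi(\tau)-\ell\ge\Phi(t)-|N\setminus R|$.

Repair $\tau$ along a factor of $R$, and call the resulting positive partition $\tau'$. Since $t\ge2$, the value of $\varphi$ drops only when a chain takes, and then by at most one. By Lemma~\ref{lem:repair}(iii), this happens at most $\ell$ times. Hence $\varphi(\tau')\ge\Phi(t)-|N\setminus R|$.

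Every coalition of $\tau'$ is removable from $R$. It has at most $s$ members, as it is settled or contained in a coalition of $\pi^*$. By assumption, it then has at most $t+1$ members. So $\varphi(\tau')$ counts the coalitions of size $t+1$ in $\tau'$, and these form a removable family. \qed
\end{proof}

\subsection*{Proofs for Section~\ref{sec:bounded}}

\lemlocal*
\begin{proof}
Let $X=\bigcup\cA$ and $R'=R\setminus X$. Extend $\cB$ to a positive partition $\mu$ of $R$. Restrict $\mu$ to $R'$ and repair it along a factor of $R'$. Call the resulting positive partition $\tau'$.

By Lemma~\ref{lem:repair}(iv), each chain starts at an agent $v$ with $C\cap R'=\{v\}$ for some $C\in\mu$. Choose an agent in $C\cap X$ and call her the \emph{sponsor} of the chain. She is a friend of $v$. Different chains have different sponsors, and each coalition of $\mu$ contains at most one sponsor.

\smallskip\noindent\emph{Charging.}
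We assign a set $Y_B\subseteq X$ to each $B\in\cB$.

If $|B\cap X|\ge2$, let $Y_B$ consist of two agents of $B\cap X$ who are not sponsors. They exist, because $B$ contains a sponsor only if $|B\cap X|=t-1\ge3$.

Now let $|B\cap X|\le1$. Then $|B\cap R'|\ge3$, and $B$ contains no sponsor. Follow the coalition $B\cap R'$ for as long as it has at least three members. During this time, it changes only when a chain takes from it. Put into $Y_B$ the sponsors of these chains and the agent in $B\cap X$, if there is one. The set $Y_B$ is not empty, for otherwise $B\in\tau'$ and $\cA\cup\{B\}$ would be removable. If $|Y_B|=1$, then $B$ has lost exactly one agent, and the other $t-1\ge3$ agents form a coalition of $\tau'$. In this case we make one addition. If the agent was taken by a chain $P$, and some later chain merges into a pair formed by $P$, we add the sponsor of one such later chain to $Y_B$.

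The sets $Y_B$ are pairwise disjoint. An agent who is not a sponsor can only be assigned to the member of $\cB$ that contains her. A sponsor is assigned according to how her chain ends. It ends only once, by taking from one coalition or by merging into one. In the latter case, that coalition was formed by at most one chain $P$, and $P$ took from at most one coalition.

Call $B$ \emph{private} if $Y_B$ consists of a single agent $x_B$ in the end, and let $p$ be the number of private cliques. Then
\begin{equation}\label{eq:charge}
t|\cA|=|X|\ge2|\cB|-p.
\end{equation}

\smallskip\noindent\emph{Restoring a private clique.}
Let $B$ be private. We turn $\tau'$ into a positive partition of $R'\cup\{x_B\}$ that contains $B$. If $x_B\in B$, we add her to the coalition $B\setminus\{x_B\}$. Otherwise, $x_B$ sponsors a chain that formed pairs
\[
\{v_0,z_1\},\{v_1,z_2\},\dots,\{v_{k-1},z_k\}.
\]
Here $x_B$ is a friend of $v_0$, agent $z_j$ is a friend of $v_j$ for $1\le j<k$, and $z_k$ is the agent taken from $B$. These pairs are settled and no chain merged into them, so they belong to $\tau'$. We replace them and $B\setminus\{z_k\}$ by
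\[
\{x_B,v_0\},\{z_1,v_1\},\dots,\{z_{k-1},v_{k-1}\},\ B.
\]
For different private cliques, these modifications involve different coalitions of $\tau'$, so they can be carried out together.

Suppose that $x_B$ and $x_{B'}$ lie in the same $A\in\cA$ for two private cliques $B\ne B'$. Restore both, and add the coalition $A\setminus\{x_B,x_{B'}\}$, which has $t-2\ge2$ members. The result is a positive partition of $R'\cup A$ containing $B$ and $B'$. Then $(\cA\setminus\{A\})\cup\{B,B'\}$ is removable from $R$, contradicting local optimality. Hence $p\le|\cA|$, and \eqref{eq:charge} gives the claim. \qed
\end{proof}

\lemsmall*
\begin{proof}
All sets $R_t$ are coverable. We first show that, for $2\le t\le T$,
\begin{equation}\label{eq:inv}
\text{no clique $K$ with $t<|K|\le s$ is removable from $R_t$.}
\end{equation}
Directly after round $r$, no clique of size $r$ is removable, by local optimality. This stays true later, because the agents deleted in between are partitioned into cliques of size at least $3$, so a clique removable later was removable before. This proves \eqref{eq:inv} for $|K|\le T+2$. From a larger removable clique, we could split off pairs until a removable clique of size $T+1$ or $T+2$ is left.

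Put $D_t=X_t-\Phi(t)$. For $t<s$, Lemma~\ref{lem:supply} applied to $R_t$ and \eqref{eq:inv} give $D_t\ge0$. For $t=s$, the same holds because $\Phi(s)=0$.

Next, let $3\le t<T$, and let $\cA$ be the family chosen in round $t+1$. By \eqref{eq:inv} and Lemma~\ref{lem:supply}, a family of at least $\Phi(t)-X_{t+1}$ cliques of size $t+1$ is removable from $R_{t+1}$. Lemma~\ref{lem:local} yields
\[
X_t-X_{t+1}=(t+1)|\cA|\ \ge\ \frac{2(t+1)}{t+2}\big(\Phi(t)-X_{t+1}\big).
\]
Equivalently, $(t+2)X_t+tX_{t+1}\ge2(t+1)\Phi(t)$. Let $m_t=\Phi(t)-\Phi(t+1)$, the number of coalitions of $\pi^*$ with more than $t$ members. Then the inequality reads
\[
(t+2)D_t+tD_{t+1}\ge t\,m_t.
\]
Divide it by $2t(t+1)$ and sum over $3\le t<T$. The total coefficient of $D_t$ is at most
\[
\frac{t+2}{2t(t+1)}+\frac1{2t}=\frac{2t+3}{2t(t+1)}\le\frac{2}{2t-1}\le\int_{t-1}^t\frac{dx}{x}=w_t,
\]
where the last inequality uses the convexity of $1/x$. Since all $D_t$ are nonnegative, we obtain $\sum_{t=2}^Tw_tD_t\ge\sum_{t=3}^{T-1}m_t/(2(t+1))$. The left side of the lemma is therefore at least
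\begin{equation}\label{eq:sum}
\sum_{t\ge2}w_t\Phi(t)+\sum_{t=3}^{T-1}\frac{m_t}{2(t+1)}.
\end{equation}

Consider a coalition of $\pi^*$ of size $c\ge2$, and let $c'=\min\{c,T\}$. Its contribution to the first sum in \eqref{eq:sum} is
\[
\sum_{t\ge2}w_t(c-t)_+=\ln\big((c-1)!\big)\ \ge\ c\ln(c-1)-c+1+\frac12\ln\frac{4}{c}.
\]
Here we used Stirling's bound in the weak form $k!\ge2\sqrt{k}\,(k/e)^k$ for $k=c-1$. Its contribution to the second sum is $\frac12\sum_{j=4}^{c'}\frac1j\ge\frac12\ln\frac{c'}4$, which also holds when the sum is empty. In total, it contributes at least
\[
c\ln(c-1)-c+1-\frac12\ln\frac c{c'}.
\]
The subtracted term is at most $c/T$, and it vanishes if $T=s$. Summing over $\pi^*$ proves the lemma, as $\sum_{C\in\pi^*}|C|\ln(|C|-1)=n\ln\NW(\pi^*)$. \qed
\end{proof}

\thmbounded*
\begin{proof}
Run Algorithm~\ref{alg:small} with $R=N$ and $T=s$. It takes time $n^{\mathcal O(s)}$ and returns a feasible positive partition $\pi$. Exactly $X_t$ agents are in coalitions with more than $t$ members, and $\Phi(t)=0$ for $t>s$. By \eqref{eq:levels}, Lemma~\ref{lem:small}, and $|\pi^*|\ge n/s$,
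\[
\ln\NW(\pi)\ge\ln\NW(\pi^*)-1+\frac1s.
\]
This is the claimed ratio. \qed
\end{proof}

\subsection*{Proofs for Section~\ref{sec:oracle}}

\lemlarge*
\begin{proof}
Fix $j\in\{0,\dots,m\}$. The packings used in iterations $m,\dots,j$ of Phase~2 avoid $U_j$. By Lemma~\ref{lem:repair}(ii), the coalitions $K_1,\dots,K_j$ are still intact after iteration $j$. By Lemma~\ref{lem:repair}(iv), every agent who is alone at that time is one of the $\df(N\setminus U_j)$ agents of $N\setminus U_j$ missed by the packing. Lemma~\ref{lem:repair}(iii) bounds the number of chains that take in all later iterations together by the same number. Hence
\begin{equation}\label{eq:prefix}
\sum_{i\le j}d_i\ \le\ \df(N\setminus U_j)\ \le\ \big|\{C\in\pi^*:|C\setminus U_j|=1\}\big|,
\end{equation}
where the second inequality follows by restricting $\pi^*$ to $N\setminus U_j$. The case $j=m$ is the first claim.

Now let $t\ge T$, and let $j\ge0$ be the largest index such that $K_1,\dots,K_j$ all have more than $t$ members. We claim that $|C\setminus U_j|\le\alpha t$ for all $C\in\pi^*$. This is trivial if $U_j=N$ or $t\ge s$. Otherwise, the oracle returned a clique of size at most $t$ for $N\setminus U_j$, and the claim follows from its guarantee. By \eqref{eq:prefix},
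\[
\sum_{i\le j}k_i\ \ge\ \sum_{C\in\pi^*}\Big(|C\cap U_j|-\mathbf 1\big[|C\setminus U_j|=1\big]\Big).
\]
If $|C\setminus U_j|=1$, the term of $C$ equals $|C|-2$, which is at least $(|C|-\alpha t)_+$. Otherwise, it equals $|C\cap U_j|$, which is at least $(|C|-\alpha t)_+$ by the claim. The sum is thus at least $\Phi(\alpha t)$. \qed
\end{proof}

\thmoracle*
\begin{proof}
Let $T=\lceil16/\varepsilon\rceil$. If $s\le T$, apply Theorem~\ref{thm:bounded}. Otherwise, run Algorithm~\ref{alg:oracle} and call its output $\pi$. This partition is feasible and positive. Phase~1 makes at most $n$ oracle calls, Phase~2 takes polynomial time, and Phase~3 takes time $n^{\mathcal O(T)}$.

For $2\le t\le T$, all $X_t$ agents outside $R_t$ are in coalitions with more than $t$ members. For $t>T$, at least $\sum_{j:\,k_j>t}k_j$ agents are in such coalitions. By \eqref{eq:levels},
\begin{equation}\label{eq:alg}
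n\ln\NW(\pi)\ \ge\ \sum_{t=2}^Tw_tX_t+\sum_{t>T}w_t\sum_{j:\,k_j>t}k_j.
\end{equation}

\smallskip\noindent\emph{The loss from shrinking.}
Replacing the condition $k_j>t$ by $|K_j|>t$ increases the right side of \eqref{eq:alg} by at most
\[
\sum_{j=1}^mk_j\sum_{t=k_j}^{|K_j|-1}w_t=\sum_{j=1}^mk_j\ln\frac{|K_j|-1}{k_j-1}.
\]
Using $\ln(1+y)\le y$ and $k_j\ge2$, we get
\[
k_j\ln\frac{|K_j|-1}{k_j-1}\le k_j\ln\frac{|K_j|}{k_j}+k_j\ln\frac{k_j}{k_j-1}\le d_j+2.
\]
Since $m\le n/T$, the two parts of Lemma~\ref{lem:large} now give
\begin{equation}\label{eq:shrink}
n\ln\NW(\pi)\ \ge\ \sum_{t=2}^Tw_tX_t+\sum_{t>T}w_t\Phi(\alpha t)-|\pi^*|-\frac{2n}T.
\end{equation}

\smallskip\noindent\emph{The loss from the oracle.}
We have $w_t=\int_{t-1}^tdx/x\ge\int_t^{t+1}dx/x$. As $\Phi$ is nonincreasing and at most $n$,
\begin{align*}
\sum_{t>T}w_t\Phi(\alpha t)
&\ge\int_{T+1}^\infty\Phi(\alpha x)\frac{dx}x
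=\int_{\alpha(T+1)}^\infty\Phi(x)\frac{dx}x\\
&\ge\int_T^\infty\Phi(x)\frac{dx}x-n\ln\frac{\alpha(T+1)}T
\ \ge\ \sum_{t>T}w_t\Phi(t)-n\ln\alpha-\frac nT.
\end{align*}

Insert this into \eqref{eq:shrink} and apply Lemma~\ref{lem:small}. The terms $|\pi^*|$ cancel, which leaves
\[
\ln\NW(\pi)\ge\ln\NW(\pi^*)-1-\ln\alpha-\frac4T.
\]
Finally, $e^{1+4/T}\le e^{1+\varepsilon/4}\le e+\varepsilon$ for $0<\varepsilon\le1$. \qed
\end{proof}

\subsection*{Proofs for Section~\ref{sec:hard}}

An instance of \textsc{Label Cover} consists of a simple bipartite graph with sides $V$ and $W$, alphabets $\Sigma$ and $\Gamma$, and a map $p_{ab}\colon\Sigma\to\Gamma$ for each edge $ab$ with $a\in V$ and $b\in W$. All vertices in $V$ have the same degree $d_V\ge1$, and all vertices in $W$ have the same degree $d_W\ge1$. A labeling assigns $\lambda_a\in\Sigma$ to each $a\in V$ and $y_b\in\Gamma$ to each $b\in W$. It satisfies the edge $ab$ if $p_{ab}(\lambda_a)=y_b$.

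We use the following standard result, obtained by applying parallel repetition \cite{Raz98} to the gap version of 3SAT-5 \cite{Fei98}. For every $\delta>0$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which none satisfies more than a $\delta$ fraction. This holds with $d_V$, $d_W$, $|\Sigma|$, and $|\Gamma|$ bounded by a constant depending only on $\delta$. We write $[k]=\{1,\dots,k\}$.

\lemgap*
\begin{proof}
Choose an integer $h\ge2$ such that $(1-1/h)^{h\beta}\ge e^{-\beta}-\eta/3$ for all $\beta\in[0,1/\eta]$. Let $M=\lceil3h/\eta^2\rceil$ and $\delta=\eta/(3h^2M^2)$. Take a \textsc{Label Cover} instance for this $\delta$, and put $f=h|\Sigma|$ and $q=\lceil f^2/\eta\rceil$.

\smallskip\noindent\emph{Construction.}
The agents are all tuples $(b,a_1,\dots,a_h,g,c)$, where $b\in W$, the $a_i$ are neighbors of $b$ (not necessarily distinct), and
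\[
g\colon\Gamma\to[h],\qquad c\colon[h]\times\Sigma\to[q]
\]
are arbitrary maps. There is a \emph{club} for each triple $(a,\lambda,\gamma)\in V\times\Sigma\times[q]$. For every $(i,\lambda)$ with $g(p_{a_ib}(\lambda))=i$, we call the pair $(a_i,\lambda)$ \emph{active} for the agent and make her a member of the club $(a_i,\lambda,c(i,\lambda))$. Two agents are adjacent in $G$ if they share a club. Each agent belongs to at most $f$ clubs.

Whether a pair is active does not depend on $c$. An active pair $(a,\lambda)$ determines its index $i=g(p_{ab}(\lambda))$, and distinct active pairs use distinct arguments $(i,\lambda)$ of $c$.

For a uniformly random agent, each $a_i$ is uniform in $V$. A fixed pair $(a,\lambda)$ is therefore active with probability $h\cdot\frac1{|V|}\cdot\frac1h=\frac1{|V|}$. So every club has exactly
\[
L=\frac n{q|V|}=d_V\,d_W^{h-1}\,h^{|\Gamma|}\,q^{f-1}
\]
members, and $L\ge q\ge1/\eta$. The maximum degree of $G$ is at most $fL$, which is bounded in terms of $\eta$. The construction takes polynomial time.

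\smallskip\noindent\emph{Large cliques lie in clubs.}
Distinct clubs with the same pair $(a,\lambda)$ are disjoint. Membership in two clubs with different pairs prescribes two distinct values of the map $c$, that is, its values at two different arguments. Hence any two distinct clubs share at most $L/q$ agents.

Let $Q$ be a clique with $|Q|\ge2$ that lies in no club. The at most $f$ clubs of any fixed member cover $Q$. For each such club $Z$, pick an agent in $Q\setminus Z$. Her at most $f$ clubs differ from $Z$ and cover $Q\cap Z$. It follows that $|Q|\le f^2L/q\le\eta L$. Since $\eta L\ge1$, every clique with more than $\eta L$ members lies in a club. In particular, no clique has more than $L$ members.

\smallskip\noindent\emph{Completeness.}
Suppose that a labeling satisfies all edges. For each agent, exactly one pair of the form $(a,\lambda_a)$ is active, namely the one with $a=a_i$ for $i=g(y_b)$. The clubs $(a,\lambda_a,\gamma)$ with $a\in V$ and $\gamma\in[q]$ thus partition the agents into cliques of size $L$.

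\smallskip\noindent\emph{Soundness.}
Suppose that no labeling satisfies more than a $\delta$ fraction of the edges. If $j$ disjoint cliques have more than $\eta L$ members each, then $jL/n\le1/\eta$, and they are covered by at most $j$ clubs. It therefore suffices to show that any $\beta n/L=\beta q|V|$ chosen clubs, with $\beta\le1/\eta$, miss at least an $e^{-\beta}-\eta$ fraction of the agents.

Draw random lists $\Lambda_a\subseteq\Sigma$ for $a\in V$ as follows. Independently for each $(a,\lambda)$, include $\lambda$ in $\Lambda_a$ with probability equal to the fraction of $\gamma\in[q]$ for which the club $(a,\lambda,\gamma)$ is chosen. The average length of the lists has expectation $\beta$. Fix $(b,a_1,\dots,a_h,g)$. Since distinct active pairs use distinct arguments of $c$, the probability over $c$ that the agent is missed equals the probability over the lists of the event
\[
\mathcal E:\quad\text{no active pair $(a,\lambda)$ has $\lambda\in\Lambda_a$.}
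\]
The fraction of missed agents is hence $\Pr[\mathcal E]$, taken over the lists and a uniformly random $(b,a_1,\dots,a_h,g)$.

Now fix the lists, let $\beta'$ be their average length, and write $P_i=p_{a_ib}(\Lambda_{a_i})$. Call $(b,a_1,\dots,a_h)$ \emph{good} if $|\Lambda_{a_i}|\le M$ for all $i$ and the sets $P_1,\dots,P_h$ are pairwise disjoint. By Markov's inequality, the first condition fails with probability at most $h\beta'/M$.

For fixed $i\ne i'$, let $\kappa$ be the probability that $|\Lambda_{a_i}|,|\Lambda_{a_{i'}}|\le M$ and $P_i\cap P_{i'}\ne\emptyset$. Label each $a\in V$ by a random member of $\Lambda_a$. Label each $b\in W$ by $p_{a'b}(\lambda')$ for a random neighbor $a'$ and an independently drawn $\lambda'\in\Lambda_{a'}$. Use arbitrary labels where a list is empty. This labeling satisfies an expected fraction of at least $\kappa/M^2$ of the edges, so $\kappa\le M^2\delta$. A random tuple is therefore good except with probability at most $h\beta'/M+h^2M^2\delta$.

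The event $\mathcal E$ says that $g(y)\ne i$ for all $i\in[h]$ and $y\in P_i$. For a good tuple, its probability over $g$ is
\[
(1-1/h)^{\sum_i|P_i|}\ge(1-1/h)^{\sum_i|\Lambda_{a_i}|}.
\]
The right side is at most $1$ for every tuple, and its exponent has mean $h\beta'$ over all tuples. Jensen's inequality gives
\[
\Pr[\mathcal E\mid\text{lists}]\ \ge\ (1-1/h)^{h\beta'}-\frac{h\beta'}M-h^2M^2\delta.
\]
This bound is convex in $\beta'$. Averaging over the lists, we may thus replace $\beta'$ by $\beta$. By the choice of $h$, $M$, and $\delta$, the result is at least $e^{-\beta}-\eta$. \qed
\end{proof}

\thmhard*
\begin{proof}
Let $G$ be a graph from Lemma~\ref{lem:gap}, and consider the symmetric AEG with mutual-friendship graph $G$. In the Yes case, some partition gives every agent utility $L-1\ge(1-\eta)L$. Consider the No case, and let $\pi$ be a positive partition. All other clique partitions have Nash and egalitarian welfare $0$.

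\smallskip\noindent\emph{Nash welfare.}
Let $x\in[\eta,1]$, and suppose that $\pi$ has $\beta n/L$ coalitions with more than $xL$ members. Then
\[
\frac1n\sum_{C\in\pi}(|C|-xL)_+\ \le\ 1-e^{-\beta}+\eta-x\beta\ \le\ 1-x+x\ln x+\eta,
\]
because the middle expression is largest at $\beta=\ln(1/x)$. For $0<c\le L$, we have
\[
c\ln\frac c{\eta L}\ \le\ c+\int_\eta^1(c-xL)_+\frac{dx}x.
\]
Indeed, the left side is negative for $c<\eta L$, and otherwise the integral equals $c\ln\frac{c}{\eta L}-c+\eta L$. Apply this with $c=|C|$ and sum over $C\in\pi$. Since $u_i(\pi)<|\pi(i)|$,
\[
\ln\frac{\NW(\pi)}{\eta L}\ \le\ 1+\int_\eta^1(1-x+x\ln x+\eta)\frac{dx}x
=\ln\frac1\eta-1+2\eta+2\eta\ln\frac1\eta.
\]
The optimal Nash welfare in the two cases therefore differs by a factor of at least $(1-\eta)\exp(1-2\eta-2\eta\ln(1/\eta))$. This exceeds $e-\varepsilon$ if $\eta$ is small enough.

\smallskip\noindent\emph{Egalitarian welfare.}
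Let $x=2/\ln(1/\eta)$, which is at least $\eta$. If all coalitions of $\pi$ had more than $xL$ members, there would be at most $n/(xL)$ of them. They would cover at most a $1-e^{-1/x}+\eta=1-\sqrt\eta+\eta<1$ fraction of the agents, which is impossible. So some agent has utility below $xL$. The two cases differ by a factor of at least $\frac12(1-\eta)\ln(1/\eta)$, which exceeds $\rho$ if $\eta$ is small enough. \qed
\end{proof}

\propgeneral*
\begin{proof}
Assume that such an approximation exists. Let $H$ be a graph on $r$ vertices that has a partition into at most $k$ cliques, of sizes $c_1,c_2,\dots$. Replace every vertex by two adjacent twins. In the resulting AEG, the doubled cliques give utilities $2c_i-1\ge c_i$. By Jensen's inequality, their Nash welfare is at least $\exp(\sum_i\frac{c_i}r\ln c_i)\ge r/k$. The approximation thus returns a partition with Nash welfare at least $r^\varepsilon/(2k)$. Its largest coalition yields a clique of $H$ with at least $r^\varepsilon/(4k)$ vertices.

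Now take an $n$-vertex graph whose smallest clique partition has $k$ cliques, and repeatedly delete a clique found in this way. Each step deletes at least a $1/(4kn^{1-\varepsilon})$ fraction of the remaining vertices. We obtain a partition into $\mathcal O(kn^{1-\varepsilon}\log n)$ cliques. For large $n$, this approximates the chromatic number of the complement within $n^{1-\varepsilon/2}$, which is NP-hard \cite{Zuc07}. \qed
\end{proof}

\end{document}
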